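# The Cost of Selective Re-enrollment for Treatment-Policy Effects under Additive Carryover

Claude

*Autonomous unpublished manuscript*

## Abstract

When participants can re-enroll in a trial, randomization identifies the effect of the current treatment. The effect of a sustained treatment policy also involves carryover, which is confounded with who returns. We determine the cost of this confounding for two arms with constant additive effects that persist for $m$ further episodes. Intervals must be valid for every outcome distribution and every re-enrollment mechanism. Their length is assessed in populations with a random intercept, Gaussian errors of standard deviation $\sigma$, and re-enrollment probability at least $r=e^{-\varepsilon}$ per episode.

If re-enrollment is in fact random with probability $r>1/2$, no design can exclude a change in the carryover coefficients of Euclidean norm at most $2\sigma\Phi^{-1}\{1/(2r)\}$. As the trial lengthens, this radius becomes exact at every single lag. With $n$ participants and up to $T$ episodes, the minimax interval length for the policy effect, over all designs, has order $\sigma\{\sqrt m\,\varepsilon+(nT)^{-1/2}\}$ when $n$ is large, $m\varepsilon$ is small and $4m\le T\le1/\varepsilon$. It is asymptotic to $2\sigma\sqrt{2\pi m}\,\varepsilon$ when $m$, $T/m$, $1/(m\varepsilon)$ and $nm^2\varepsilon^2$ all diverge. Holding each assignment for a block of episodes attains both results. Independent re-randomization at every episode cannot reach the order $\sigma\sqrt m\,\varepsilon$ unless $nT/m$ is exponential in $m$.

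**Keywords:** Carryover; Master protocols; Minimax design; Nonignorable attrition; Partial identification.

## 1 Introduction

Master protocol and re-randomization trials allow one person to contribute several treatment episodes (Kahan et al., 2015). Two kinds of effect are then of interest (Kahan et al., 2022). The *added effect* changes the current treatment only. The *policy effect* compares always giving one treatment with always giving another, which is the choice faced in a chronic or recurrent disease.

Wan et al. (2026) showed that added effects can be estimated without assumptions on re-enrollment. They set policy effects aside because unmeasured factors may determine who returns, and they listed carryover and treatment sequences as topics for further work. This leaves two questions. How much can be learned about a policy effect when re-enrollment is unrestricted? How should the trial be randomized to learn it?

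Existing work covers parts of the problem. For one randomization followed by selection, there are worst-case bounds (Horowitz and Manski, 2000; Zhang and Rubin, 2003; Lee, 2009), envelope inequalities (Pearl, 1995; Kitagawa, 2009), and randomization tests (Chang and Yu, 2026). Okubo (2026) separates panel conditioning from unrestricted attrition by means of refreshment samples. Ma et al. (2024) give minimax rates for mean estimation under nonignorable missingness. With repeated treatments, Jiang et al. (2024) identify effects among eligible units and expected event totals. The optimal switchback designs of Bojinov et al. (2023) and the carryover analysis of Liu and Zhang (2026) assume complete follow-up. We know of no minimax or optimal design theory for policy effects under unrestricted re-enrollment.

We make three contributions, in a two-arm model with constant additive effects of known maximal duration. First, for outcomes with Gaussian error, we find how much carryover selection can imitate. The answer is governed by the attrition in *one* episode, however long the lag. Second, we obtain the minimax interval length for the policy effect, including its exact constant when attrition dominates. Waiting $m$ episodes loses a fraction of about $m\varepsilon$ of participants, yet the cost is only of order $\sqrt m\,\varepsilon$. Third, we show that the usual independent re-randomization is suboptimal by a factor that can grow like $\sqrt{m/\log n}$.

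Section 2 gives the setup, Section 3 treats identification, and Section 4 treats inference and design. Section 5 gives numerical values and Section 6 discusses limitations. All proofs are in the Supplementary Materials.

## 2 Motivating Trial, Setup, and Estimand

### 2.1 The SIMPLIFY trial

SIMPLIFY studied the withdrawal of two cystic fibrosis therapies, and about 58% of the participants who used both therapies entered a second substudy. Wan et al. (2026) found somewhat different effects in the two episodes and named both selection and carryover as possible causes. We ask when data can separate the two. To study sustained policies, we consider trials in which the same two arms are available at every episode.

### 2.2 Setup

There are $n$ independent and identically distributed participants, two arms coded 0 and 1, and at most $T$ episodes. For a treatment sequence $\bar a_t=(a_1,\dots,a_t)$, let $Y_t(\bar a_t)$ be the potential outcome. Let $I_t(\bar a_{t-1})$ indicate attendance at episode $t$, where $I_1=1$ and attendance is nonincreasing along each sequence. We observe the number $T_i$ of episodes attended by participant $i$, together with her assignments $A_t$ and outcomes $Y_t$ for $t\le T_i$. A *population* is a joint law of the potential variables.

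**Assumption 1 (Sequential randomization).** Each $A_t$ is drawn by a known rule, the *design*, from the participant's observed history and a random device independent of all potential variables.

**Assumption 2 (Additive carryover).** For a known $m$ with $1\le m<T$ and unknown $\beta=(\beta_0,\dots,\beta_m)$,
$$Y_t(\bar a_t)=X_t+\sum_{l=0}^m\beta_l\,a_{t-l},\qquad a_s=0\ \text{ for } s\le0 .$$
The joint law of $X=(X_1,\dots,X_T)$ and the attendance indicators is unrestricted.

Assumption 1 holds throughout. Assumption 2 is a rank-preserving structural nested model (see Vansteelandt and Joffe, 2014). It lets re-enrollment depend on past treatments, unmeasured factors, and past or future outcomes.

### 2.3 Estimand

The added effect is $\beta_0$. The policy effect is
$$\theta=\sum_{l=0}^m\beta_l=Y_t(1,\dots,1)-Y_t(0,\dots,0),\qquad t>m .$$

Fix $\alpha\in(0,0.1]$. An interval is *honest* for a design if it covers $\theta$ with probability at least $1-\alpha$ in every population satisfying Assumption 2. We assess its length in a smaller class.

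**Definition 1 (Gaussian populations).** For $\sigma,\varepsilon>0$ and $r=e^{-\varepsilon}$, the class $\mathcal G(\sigma,\varepsilon)$ contains the populations satisfying Assumption 2 in which:

1. $X_t=U+\sigma e_t$, where $U$ has any distribution and the $e_t$ are independent $N(0,1)$ variables, independent of $U$;
2. $P\{I_{t+1}(\bar a_t)=1\mid X,\ I_t(\bar a_{t-1})=1\}\ge r$ for all $t$ and $\bar a_t$.

A member is a *benchmark* population if each re-enrollment is decided by an independent coin with success probability $r$.

**Definition 2 (Minimax length).** $\mathcal L$ is the infimum of the numbers $\ell$ for which some design and some honest interval give length at most $\ell$ with probability at least $1/2$ in every member of $\mathcal G(\sigma,\varepsilon)$.

## 3 Identification

### 3.1 What selection can imitate

Write $\|\cdot\|$ for the Euclidean norm. Define
$$\rho(r)=2\Phi^{-1}\!\Big(\frac1{2r}\Big)\ \text{ for } r>\tfrac12,\qquad \rho(r)=\infty\ \text{ for } r\le\tfrac12 .$$
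Since $2\Phi(x/2)\le1+x/\sqrt{2\pi}$ for $x\ge0$, we have $\rho(e^{-\varepsilon})\ge\sqrt{2\pi}\,\varepsilon$. The ratio of the two sides tends to one as $\varepsilon\to0$.

**Theorem 1.** *Suppose Assumption 2 holds with $X=\xi+\sigma e$, where $e$ is standard Gaussian and $\xi$ is any random vector independent of $e$. Suppose that each re-enrollment probability, given $\xi$, $e$ and the past, depends only on $\xi$ and the observed history and is at most $r$. Let $d\in\mathbb R^{m+1}$ satisfy $d_0=0$ and $\|d\|\le\sigma\rho(r)$. Then some population satisfying Assumption 2 with coefficients $\beta+d$ has the same observed-data law under every design.*

*Consequently, under any design and for any $n$, every honest interval has length at least $2\sigma\sqrt m\,\rho(r)$ with probability at least $1-2\alpha$.*

The theorem applies to every benchmark population. The limit therefore holds even when re-enrollment is harmless in truth. When $r\le1/2$, nothing about carryover is identified.

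### 3.2 Sharpness

**Theorem 2.** *Assign each episode by an independent fair coin, and take a population in $\mathcal G(\sigma,\varepsilon)$. Let $\mathcal D$ be the set of $d$ for which some population satisfying Assumption 2 with coefficients $\beta+d$ has the same observed-data law. Then $d_0=0$ for all $d\in\mathcal D$, and the following hold.*

*a) There is an absolute constant $C$ such that, if $m\varepsilon+m/T\le1/C$, every $d\in\mathcal D$ satisfies*
$$\|d\|\le\sigma\sqrt{2\pi}\,\varepsilon\,\{1+C(m\varepsilon+m/T)\}.$$

*b) If $2^{T-m}r^{T-1}>1$, then $\mathcal D$ is bounded.*

*c) Fix $m$, $r>1/2$ and $\delta>0$. For all sufficiently large $T$, every $d\in\mathcal D$ with a single nonzero coordinate satisfies $\|d\|\le\sigma\{\rho(r)+\delta\}$.*

At a benchmark population, Theorems 1 and 2 show that the identified set is asymptotically a Euclidean ball. They also show that $r=1/2$ is the exact threshold for bounding the policy effect in a long trial.

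Part c) improves on the analysis of one randomization at a time. That analysis sees a lag-$l$ effect only in the fraction $r^l$ who remain. Its envelope bound is $\sigma\rho(r^l)$, which is infinite once $r^l\le1/2$. Using all randomizations jointly replaces $r^l$ by $r$.

## 4 Estimation and Inference

### 4.1 Two intervals

A *block design* holds the assignment constant for $b$ consecutive episodes. It assigns the blocks by independent fair coins $B_1,B_2,\dots$.

**The sign interval.** Take $b=2m$ and $N=\lfloor T/(2m)\rfloor\ge2$. Let $Z_{ik}$ be participant $i$'s mean outcome over the last $m$ episodes of block $k$. Define
$$Q(\vartheta)=\sum_{i=1}^n\sum_{k=2}^N 1\{T_i\ge 2mk\}\,(2B_{ik}-1)\,\operatorname{sign}\{Z_{ik}-Z_{i,k-1}-\vartheta(B_{ik}-B_{i,k-1})\}.$$
This function is nonincreasing. Let $M$ count the participants who begin one of blocks $2,\dots,N$ and do not finish it, and put $\tau=M+\sqrt{2nN\log(2/\alpha)}$. The interval has endpoints
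$$\hat\theta_L=\inf\{\vartheta:Q(\vartheta)\le\tau\},\qquad \hat\theta_U=\sup\{\vartheta:Q(\vartheta)\ge-\tau\}.$$

It combines worst-case imputation with the bounded-null argument of Caughey et al. (2023). Its validity does not require additivity.

**Proposition 1.** *Suppose only that $Y_t(\bar a_t)$ depends on $\bar a_t$ through $(a_{t-m},\dots,a_t)$, and that all individual policy effects at episodes $t>m$ lie in $[\theta_-,\theta_+]$. Under any re-enrollment mechanism,*
$$P(\hat\theta_L\le\theta_+,\ \hat\theta_U\ge\theta_-)\ge1-\alpha .$$
*In particular, the sign interval is honest.*

**The decoding interval.** For $\gamma=(\gamma_0,\dots,\gamma_K)$, let $W(\gamma)$ be the $N\times N$ matrix with entries $W_{k+l,k}=\gamma_l$ and zeros elsewhere. Consider $N$ blocks of length $b$, and let $K\ge m/b$ be an integer. Under Assumption 2, the vector $Z$ of whole-block mean outcomes satisfies
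$$Z=\bar X+W(\gamma)B,\qquad \sum_{l=0}^K\gamma_l=\theta, \tag{1}$$
where $\bar X$ is the vector of block means of $X$. Here $\gamma_l$ collects the average contribution of the block $l$ places earlier.

For a family $\mathcal C=(C_a)_{a\in\{0,1\}^N}$ of disjoint subsets of $\mathbb R^N$, put
$$\Gamma(\gamma',\mathcal C)=2^N\,P\{T_i\ge Nb,\ Z-W(\gamma')B\in C_B\}. \tag{2}$$
At the true $\gamma$, the residual carries no information about $B$, and Lemma 4 gives $\Gamma\le1$. This is the instrumental inequality of Pearl (1995) and Kitagawa (2009), with the whole assignment sequence as the instrument.

Fix an integer $K\ge2$, and take $b=\lceil m/K\rceil$ and $N=K^2$. Restrict each $C_a$ to be an intersection of at most $2^N$ open or closed half-spaces. The resulting events form a Vapnik–Chervonenkis class. Hence there is a constant $C_1(K,\alpha)$ such that, in every population, the sample version $\hat\Gamma$ satisfies
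$$\sup_{\gamma',\mathcal C}|\hat\Gamma-\Gamma|\le\Delta_n:=C_1/\sqrt n \tag{3}$$
with probability at least $1-\alpha$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

Retain $\gamma'$ if $\sup_{\mathcal C}\hat\Gamma(\gamma',\mathcal C)\le1+\Delta_n$. The decoding interval is the convex hull of the sums $\sum_l\gamma'_l$ over the retained $\gamma'$. Neither interval requires knowledge of $\sigma$ or $\varepsilon$.

### 4.2 Minimax theory

**Theorem 3.**

*a) For all $n$, $T>m$ and $\varepsilon>0$,*
$$\mathcal L\ge\max\Big\{2\sigma\sqrt{2\pi m}\,\varepsilon,\ \frac{\sigma}{2\sqrt{nT}}\Big\}.$$

*b) There is $C=C(\alpha)$ such that the following holds if $n\ge C$, $m\varepsilon\le1/C$ and $4m\le T\le1/\varepsilon$. In every member of $\mathcal G(\sigma,\varepsilon)$, the sign interval has length at most*
$$C\sigma\{\sqrt m\,\varepsilon+(nT)^{-1/2}\}$$
*with probability at least $0.9$.*

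*c) For each $\delta\in(0,1)$, there are $K=K(\delta)$ and $C=C(\delta,\alpha)$ such that the following holds if*
$$\min\{m,\ T/m,\ 1/(m\varepsilon),\ nm^2\varepsilon^2\}\ge C .$$
*The decoding interval is honest. In every member of $\mathcal G(\sigma,\varepsilon)$, it has length at most*
$$(1+\delta)\,2\sigma\sqrt{2\pi m}\,\varepsilon$$
*with probability at least $0.9$.*

Parts a) and b) give the minimax rate, and parts a) and c) give its exact constant when attrition dominates. The lower bound covers response-adaptive designs. The upper bounds allow the true re-enrollment mechanism to be informative.

### 4.3 Independent re-randomization

Theorem 2 shows that independent coins are asymptotically optimal with unlimited data. With a finite sample they can be far from optimal.

**Theorem 4.** *Assign each episode by an independent fair coin.*

*a) There is an absolute $c>0$ such that, at every benchmark population, every honest interval has length at least*
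$$\frac{c\,\sigma m\varepsilon}{\sqrt{\min\{m,\ 4+\log(nT/m)\}}}$$
*with probability at least $3/4$.*

*b) There is $C=C(\alpha)$ such that the following holds if $T\ge3m$, $m\varepsilon\le1/C$ and $n(m\varepsilon)^4\ge1$. Some honest interval has length at most $C\sigma m\varepsilon/\sqrt{\min\{m,\log n\}}$, with probability at least $0.9$, at every benchmark population with $\beta=0$.*

Suppose that the conditions of part b) hold together with those of Theorem 3 b). At a benchmark population with $\beta=0$, the best length under independent coins then exceeds the minimax length by a factor of exact order $\max\{1,\sqrt{m/\log n}\}$. The reason is that independent coins rarely produce sustained exposure, while selection can hide the small fluctuations in exposure that they do produce.

## 5 Numerical Illustration

The table evaluates the closed-form radii in units of $\sigma$. No simulation or patient-level analysis was carried out.

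| Re-enrollment probability $r$ | 0.50 | 0.58 | 0.75 | 0.90 | 0.95 | 0.99 |
|---|---|---|---|---|---|---|
| Long-trial radius $\rho(r)$, any single lag | $\infty$ | 2.18 | 0.86 | 0.28 | 0.13 | 0.025 |
| One-randomization bound $\rho(r^4)$, lag 4 | $\infty$ | $\infty$ | $\infty$ | 1.43 | 0.58 | 0.10 |

Consider a two-arm Gaussian trial with random re-enrollment at the SIMPLIFY rate. By Theorem 1, no sample size could distinguish carryover of two error standard deviations from selection. Informative conclusions about policies require high retention from one episode to the next.

## 6 Discussion

Under additive carryover, unrestricted re-enrollment imposes a finite cost on the policy effect when retention is high, and the design determines whether the minimum cost is reached. A trial that aims at policy effects should hold assignments for blocks whose length is comparable to the duration of carryover.

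The results have several limits. They concern two arms and a known bound $m$. Gaussian errors are not needed for coverage, but they are used in the length bounds. With heterogeneous effects, Proposition 1 concerns the range of individual policy effects and not their average. With nonlinear carryover, the sign interval remains valid, but we have not determined the optimal constant. The decoding interval establishes the exact constant and is not meant for routine use, because $C_1$ grows rapidly with $K$.

# Supplementary Materials

## Web Appendix A. Four lemmas

Let $\varphi$ denote the standard Gaussian density in the relevant dimension. The integral of a maximum of densities is the Shtarkov (1987) sum, whose Gaussian geometry is studied by Mourtada (2023). Lemma 1 is a shift inequality of the kind studied by Bobkov (1999). We prove all four lemmas directly.

### Shifting a Gaussian envelope

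**Lemma 1.** *Let $g(y)=\max_j c_j\varphi(y-\mu_j)$ be a finite maximum with all $c_j>0$. For any vector $v$,*

*(i) $\int\max\{g(y),g(y-v)\}\,dy\le2\Phi(\|v\|/2)\int g$;*

*(ii) $\int\sup_{0\le c\le1}g(y-cv)\,dy\le(1+\|v\|/\sqrt{2\pi})\int g$.*

*Proof.* The restriction of $g$ to a line has the same form. Integrating first along lines parallel to $v$ therefore reduces both claims to one dimension, with $v>0$.

Normalize $\int g=1$, draw $y$ from $g$, and put $\zeta=-g'(y)/g(y)$. The function $\log g(y)+y^2/2$ is a finite maximum of affine functions. So $\zeta$, as a function of $y$, has slope one apart from finitely many downward jumps. Integration by parts gives
$$E\{\zeta\chi(\zeta)\}\le E\chi'(\zeta)$$
for every bounded, smooth, nondecreasing $\chi$.

Let $G\sim N(0,1)$ be independent of $\zeta$, and put $\zeta_s=\sqrt{1-s}\,\zeta+\sqrt s\,G$. For smooth convex $\psi$ with bounded first and second derivatives, the last inequality and Gaussian integration by parts give
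$$\frac{d}{ds}E\psi(\zeta_s)=\frac12\Big[E\psi''(\zeta_s)-\frac{E\{\zeta\psi'(\zeta_s)\}}{\sqrt{1-s}}\Big]\ge0 .$$
By approximation, $E(\pm\zeta-z)_+\le E(G-z)_+$ for all $z$.

Take a Borel set $D$ of $g$-probability $p=1-\Phi(z)$. Then
$$\Big|\int_Dg'\Big|\le zp+E(G-z)_+=\varphi(z)=\varphi\{\Phi^{-1}(p)\}.$$
Thus $p(w)=\int_Dg(y-w)\,dy$ satisfies $|p'|\le\varphi\{\Phi^{-1}(p)\}$. Unless $D$ or its complement is null, it follows that $\Phi^{-1}\circ p$ is 1-Lipschitz. In all cases $p(v)-p(0)\le2\Phi(v/2)-1$. Taking $D=\{y:g(y-v)>g(y)\}$ proves (i).

For (ii), use $g(y-cv)\le g(y)+\int_{y-v}^y(g')_-$ and $\int(g')_-=E\zeta_+\le1/\sqrt{2\pi}$. ∎

### Producing mean shifts by selection

Call a finite nonempty set $\mathcal V\subset\mathbb R^T$ *admissible at $t$* if its elements vanish in coordinates $1,\dots,t$ and
$$\int\max_{v\in\mathcal V}g(x-v)\,dx_{t+1:T}\le r^{-1}\int g(x)\,dx_{t+1:T}$$
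for every $x_{1:t}$ and every finite maximum $g$ of translates of $\varphi$.

Lemma 1 gives two examples, for vectors vanishing in the first $t$ coordinates. The set $\{0,v\}$ is admissible if $\|v\|\le\rho(r)$. By repeated use of part (ii), so is any finite subset of a Minkowski sum of segments whose lengths total at most $\sqrt{2\pi}\log(1/r)$.

**Lemma 2.** *For each $t<T$, let $V_t(\bar a_t)$ take values in a set $\mathcal V_t$ that is admissible at $t$. There is a joint law of a vector $\tilde X$ and attendance indicators with the following property. For every $t$ and $h=\bar a_{t-1}$, the subdensity of $\tilde X_{1:t}$ on $\{I_t(h)=1\}$ is*
$$r^{t-1}\varphi\{x_{1:t}-(\mu_h)_{1:t}\},\qquad \mu_h=\sum_{s<t}V_s(\bar a_s).$$

*Proof.* For $u\ge t$, define
$$f^h_u(x_{1:u})=r^{u-1}\int\max_{v\in\mathcal V_t+\dots+\mathcal V_{u-1}}\varphi(x-\mu_h-v)\,dx_{u+1:T},$$
where an empty sum is $\{0\}$. Then $f^h_t$ is the required subdensity. Admissibility gives
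$$\bar f^h_u:=\int f^h_{u+1}\,dx_{u+1}\le f^h_u .$$
If $h'=(h,a_t)$, then $f^{h'}_u\le f^h_u$ for $u\ge t+1$.

We construct subdensities $q^h$ on $\mathbb R^T$, with marginals $q^h_u$ on the first $u$ coordinates, such that
$$q^h_t=f^h_t,\qquad q^h_u\ge f^h_u\ \ (u>t),\qquad q^{h'}\le q^h .$$

For the empty history, set $q_1=f_1$ and
$$q_{u+1}=f_{u+1}+(q_u-\bar f_u)\,\varphi(x_{u+1}).$$
These are consistent marginals of a probability density $q^\emptyset$, and $q_u\ge f_u$.

Given $q=q^h$, write $f=f^{h'}$ and start with $q'_{t+1}=f_{t+1}\le q_{t+1}$. If $f_u\le q'_u\le q_u$, define
$$\lambda=\frac{q'_u-\bar f_u}{q_u-\bar f_u}\in[0,1],\qquad q'_{u+1}=f_{u+1}+\lambda\,(q_{u+1}-f_{u+1}),$$
with $0/0=0$. Then $q'_{u+1}$ integrates to $q'_u$ and lies between $f_{u+1}$ and $q_{u+1}$. Set $q^{h'}=q'_T$.

Finally, draw $\tilde X$ from $q^\emptyset$ and an independent uniform variable $\omega$. Put $I_t(h)=1\{\omega\,q^\emptyset(\tilde X)\le q^h(\tilde X)\}$. These indicators are nonincreasing along every sequence and give the stated subdensities. ∎

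### The envelope of the carryover shifts

Let $N\ge K+2$, and let $\Pi$ project $\mathbb R^N$ onto $\mathbf 1^\perp$. Put $\mathcal A=\{0,1\}^{N-K}\times\{0\}^K$. For $d\in\mathbb R^{K+1}$, define
$$S_N(d)=\int_{\mathbf 1^\perp}\max_{a\in\mathcal A}\varphi\{z-\Pi W(d)a\}\,dz .$$
Note that $S_N(-d)=S_N(d)$.

**Lemma 3.** *The function $S_N$ is nondecreasing along rays from the origin. For $0\le x\le\|d\|$,*
$$\log S_N(d)\ge(N-K)\Big\{x\sqrt{\frac{1-(K+1)/N}{2\pi}}-\frac{(2K+1)x^2}{8}\Big\}.$$

*Proof.* For $\lambda\in[0,1]$, multiply a Gaussian vector by $\lambda$ and add independent noise of variance $1-\lambda^2$. This Markov kernel maps $N(\mu,I)$ to $N(\lambda\mu,I)$. A Markov kernel cannot increase the integral of a maximum of densities. This proves monotonicity, so we may take $x=\|d\|$.

Let $w_k$, for $k\le N-K$, be the columns of $W(d)$, and put $\mu_a=\sum_{k\le N-K}(a_k-\tfrac12)\Pi w_k$. With $G$ standard Gaussian on $\mathbf 1^\perp$, translation gives
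$$S_N(d)=E\max_a\exp\{\langle\mu_a,G\rangle-\|\mu_a\|^2/2\}.$$
Choose $a_k=1\{\langle\Pi w_k,G\rangle>0\}$. Then
$$E\langle\mu_a,G\rangle=\sum_k\frac{\|\Pi w_k\|}{\sqrt{2\pi}},\qquad \|\Pi w_k\|^2=x^2-\frac{(\sum_ld_l)^2}{N}\ge x^2\Big(1-\frac{K+1}N\Big).$$
Columns more than $K$ places apart are orthogonal, so $\|\mu_a\|^2\le(N-K)(2K+1)x^2/4$. Jensen's inequality finishes the proof. ∎

### The decoding inequality

**Lemma 4.** *Consider a block design and the quantities in (1) and (2), with $N\ge K+2$.*

*(i) Under Assumption 2, $\Gamma(\gamma,\mathcal C)\le1$ for every disjoint family $\mathcal C$.*

*(ii) In a member of $\mathcal G(\sigma,\varepsilon)$, for every $\gamma'$ there is a disjoint family of intersections of at most $2^N$ half-spaces such that*
$$\Gamma(\gamma',\mathcal C)\ge r^{Nb-1}S_N\{\sqrt b\,(\gamma'-\gamma)/\sigma\}.$$

*Proof.* Let $E_a$ be the event that the participant would attend $Nb$ episodes under block assignments $a$. By randomization,
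$$\Gamma(\gamma',\mathcal C)=\sum_aP\{E_a,\ \bar X-W(\gamma'-\gamma)a\in C_a\}.$$
At $\gamma'=\gamma$, this is at most $\sum_aP(\bar X\in C_a)\le1$.

For (ii), we have $P(E_a\mid X)\ge r^{Nb-1}$. Moreover, $\Pi\bar X$ is Gaussian with mean zero and covariance $(\sigma^2/b)\Pi$. For $a\in\mathcal A$, let $C_a$ contain the points $z$ at which $a$ maximizes the density of $\Pi\{\bar X-W(\gamma'-\gamma)a\}$ at $\Pi z$, with ties broken in a fixed order. Let the other sets be empty. These sets have the required form, and summing their probabilities gives $S_N$. ∎

## Web Appendix B. Proofs of the main results

Let $v_s\in\mathbb R^T$ have entry $d_l$ in coordinate $s+l$, for $1\le l\le m$ and $s+l\le T$, and zeros elsewhere.

### Proof of Theorem 1

Apply Lemma 2 with $V_s=-a_sv_s/\sigma$. The sets $\{0,-v_s/\sigma\}$ are admissible because $\|v_s\|\le\|d\|\le\sigma\rho(r)$. Take the resulting variables independent of $\xi$, and define
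$$Y'_t(\bar a_t)=\xi_t+\sigma\tilde X_t+\sum_l(\beta_l+d_l)a_{t-l}.$$
Fix a treatment sequence and condition on $\xi$. On attendance at episode $t$, the subdensity of $Y'_{1:t}$ is $r^{t-1}$ times the Gaussian density of $Y_{1:t}$ in the original population.

Let $r_s\le r$ be the original re-enrollment probability after episode $s$, as a function of $\xi$ and the history. Using fresh independent uniforms, keep each re-enrollment in the new population with probability $r_s/r$.

The two populations now have the same subdensity of outcomes on attendance, for every $t$ and every treatment sequence. Their observed-data laws are obtained from these subdensities by multiplying by the same assignment probabilities. The laws therefore agree under every design.

For the last claim, take $d_1=\dots=d_m=\pm\sigma\rho(r)/\sqrt m$. An honest interval contains both $\theta\pm\sigma\sqrt m\,\rho(r)$ with probability at least $1-2\alpha$. If $\rho(r)=\infty$, let $\|d\|\to\infty$. ∎

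### Proof of Theorem 2

The law of $Y_1$ in arm 1 is its law in arm 0 shifted by $\beta_0$. This identifies $\beta_0$, so $d_0=0$.

Use Lemma 4 with $b=1$, $K=m$ and $N=T$; the hypotheses of each part give $T\ge m+2$, except possibly for $T=m+1$ in part b), where the proof of Lemma 4 applies unchanged. Since $\Gamma$ depends only on the observed-data law, every $d\in\mathcal D$ satisfies
$$r^{T-1}S_T(d/\sigma)\le1. \tag{4}$$

**a)** Put $\eta=\varepsilon T/(T-m)$ and $\kappa^2=\{1-(m+1)/T\}/(2\pi)$. By (4) and Lemma 3,
$$\kappa x-(2m+1)x^2/8\le\eta\qquad\text{for all }0\le x\le\|d\|/\sigma .$$
Let $\nu=(2m+1)\eta/(2\kappa^2)$, which is less than one when $C$ is large. At $x=(1+\nu)\eta/\kappa$, the left side equals
$$\eta+\eta\nu\{1-(1+\nu)^2/4\}>\eta .$$
Hence $\|d\|<\sigma(1+\nu)\eta/\kappa$, which gives the stated bound.

**b)** Suppose $d\ne0$ and $d_0=0$. The vectors $W(d)a$, $a\in\mathcal A$, are distinct and have first coordinate zero, so their projections are distinct. Thus $S_T(\lambda d)$ increases to $2^{T-m}$ as $\lambda\to\infty$. By continuity and Dini's theorem, the convergence is uniform over unit vectors $d$. Inequality (4) therefore fails outside a bounded set.

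**c)** Put $x=\|d\|/\sigma$. Without the projection $\Pi$, the envelope integral for a single lag factorizes and equals $\{2\Phi(x/2)\}^{T-m}$. The components of the means along $\mathbf 1/\sqrt T$ lie in an interval of length at most $x\sqrt T$. Bounding a maximum of products by the product of maxima gives
$$S_T(d/\sigma)\ge\frac{\{2\Phi(x/2)\}^{T-m}}{1+x\sqrt{T/(2\pi)}} .$$
At $x=\rho(r)+\delta$, we have $2r\Phi(x/2)>1$, so (4) fails for large $T$. Monotonicity excludes all larger $x$. ∎

### Proof of Proposition 1

Let $Q^*(\vartheta)$ be the sum defining $Q(\vartheta)$, taken over all *begun* blocks $k\ge2$. Use potential outcomes for the unfinished blocks. Then $|Q-Q^*|\le M$.

Condition on all potential variables and all earlier coins. This determines whether block $k$ is begun. It also determines $z=Z_{k-1}-\vartheta B_{k-1}$ and the two potential values $Z_k(1)$ and $Z_k(0)$. The conditional mean of the summand for a begun block is
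$$\tfrac12\big[\operatorname{sign}\{Z_k(1)-\vartheta-z\}-\operatorname{sign}\{Z_k(0)-z\}\big]. \tag{5}$$

Because carryover lasts at most $m$ episodes, $Z_k(1)-Z_k(0)\in[\theta_-,\theta_+]$. So (5) is nonpositive at $\theta_+$ and nonnegative at $\theta_-$. There are at most $nN$ summands, each in $[-1,1]$. By the Azuma–Hoeffding inequality, each of the events $Q(\theta_+)>\tau$ and $Q(\theta_-)<-\tau$ has probability at most $\alpha/2$. ∎

### Proof of Theorem 3

**a)** The first bound follows from Theorem 1 at a benchmark population.

For the second, increase $\beta_0$ in that population by $\sigma/(2\sqrt{nT})$. Even if $U$ is revealed, the chain rule bounds the Kullback–Leibler divergence between the two trials by $1/8$ under any design. Their total variation distance is at most $1/4$ by Pinsker's inequality. An honest interval therefore contains both values of $\theta$ with probability at least $3/4-2\alpha>1/2$.

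**b)** Take $\vartheta=\theta-w$ with $w>0$. Let $D_k$ be the difference between the means of $X$ over the last $m$ episodes of blocks $k$ and $k-1$. Then $D_k\sim N(0,2\sigma^2/m)$, and (5) equals, almost surely,
$$g_k=1\{wB_{k-1}-w<D_k<wB_{k-1}\}.$$
The $g_k$ are 1-dependent with mean $p=\Phi(w\sqrt{m/2}/\sigma)-1/2$.

Given $X$ and the coins, each block is begun with probability at least $e^{-\varepsilon T}\ge1/e$. Let $R$ be the sum of the $g_k$ over all begun blocks of all participants. Then
$$ER\ge\frac{nNp}{2e},\qquad \operatorname{Var}R\le n(3Np+N^2p^2).$$
The difference $Q^*(\vartheta)-R$ is a martingale sum with variance at most $nN$. Also, $EM\le2nNm\varepsilon$.

Choose $w$ so that $p=C_2\{m\varepsilon+(nN)^{-1/2}\}$, where $C_2=C_2(\alpha)$ is large. The hypotheses ensure $p\le1/4$ once $C$ is large enough. Chebyshev's and Markov's inequalities then give
$$Q^*(\vartheta)>2M+\sqrt{2nN\log(2/\alpha)}$$
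with probability at least $0.95$. On this event $Q(\vartheta)>\tau$, so $\hat\theta_L\ge\theta-w$. Symmetrically, $\hat\theta_U\le\theta+w$ with probability at least $0.95$.

Finally, $w$ is at most an absolute constant times $\sigma p/\sqrt m$, and $Nm\ge T/4$. This gives the stated length.

**c)** Take $C\ge K^2$. Then
$$Nb\le2Km\le T,\qquad b(K+1)\le m(1+1/K)^2 .$$
On the event (3), Lemma 4(i) shows that the true $\gamma$ is retained. So the interval is honest.

On the same event, take a retained $\gamma'$ and put $d=\gamma'-\gamma$ and $\eta=b\varepsilon$. Lemma 4(ii) gives
$$\log S_N(\sqrt b\,d/\sigma)\le N\eta+2\Delta_n .$$
Suppose that $\sqrt b\,\|d\|/\sigma\ge x:=(1+\delta/2)\sqrt{2\pi}\,\eta$. Applying Lemma 3 at $x$ and dividing by $N\eta$ yields
$$\Big(1-\frac1K\Big)\Big\{\Big(1+\frac\delta2\Big)\sqrt{1-\frac{K+1}{K^2}}-\frac\pi4(2K+1)\Big(1+\frac\delta2\Big)^2\eta\Big\}\le1+\frac{2\Delta_n}{N\eta}.$$

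First choose $K$ large in terms of $\delta$. We have $m\varepsilon/K\le\eta\le2m\varepsilon/K$. Hence, for large $C$, the left side exceeds $1+\delta/4$ and the right side is below $1+\delta/4$. This is a contradiction.

Every retained $\gamma'$ therefore satisfies
$$\Big|\sum_l\gamma'_l-\theta\Big|\le\sqrt{K+1}\,\|d\|\le\Big(1+\frac\delta2\Big)\Big(1+\frac1K\Big)\sigma\sqrt{2\pi m}\,\varepsilon .$$
For large $K$, this is at most $(1+\delta)\sigma\sqrt{2\pi m}\,\varepsilon$. ∎

### Proof of Theorem 4

We may draw each participant's coins for all $T$ episodes in advance.

**a)** Put $\Lambda=4+\log(nT/m)$. Theorem 1 covers the cases $m<4$ and $\Lambda\ge m$. Otherwise, choose a power of two $b$ with $m/8<b\le m/4$, and set
$$d_l=\frac{\Delta}{b}\Big(1-\frac{|l-3b|}{b}\Big)_+ .$$
This profile is supported on $2b<l<4b$ and sums to $\Delta$. Its successive differences are at most $\Delta/b^2$ in absolute value.

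*Expanding the shift.* Divide the episodes into batches $J_k=\{(k-1)b+1,\dots,kb\}$. Only batches with $(k+1)b+2\le T$ have any nonzero $v_s$. Take the orthonormal Haar basis on such a batch. It consists of a constant vector and, for each $0\le j<\log_2b$, of $2^j$ wavelets with support length $b2^{-j}$. For each basis vector $\psi$, put
$$c_\psi=\sum_{s\in J_k}\psi(s)(a_s-\tfrac12),\qquad u_\psi=\sigma^{-1}\sum_{s\in J_k}\psi(s)v_s .$$
Then $\sum_\psi c_\psi u_\psi=\sigma^{-1}\sum_{s\in J_k}(a_s-\tfrac12)v_s$. Each $u_\psi$ vanishes in the first $(k+1)b$ coordinates.

For the constant vector, $\|u_\psi\|\le\sqrt2\,\Delta/\sigma$. For a level-$j$ wavelet, pair the points in the two halves of its support. Each coordinate of $u_\psi$ is then at most $\Delta(b2^{-j})^{3/2}/(4b^2\sigma)$ in absolute value. Fewer than $3b$ coordinates are nonzero, so
$$\|u_\psi\|\le2^{-3j/2}\Delta/\sigma .$$

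*Spreading the selection over the next batch.* Let $\lambda_\psi=\sqrt{\Lambda+j}$, with $j=0$ for the constant vector. Let $\tilde c_\psi$ be $c_\psi$ truncated to $[-\lambda_\psi,\lambda_\psi]$. For each $t\in J_{k+1}$, put
$$V_t=-b^{-1}\sum_\psi\tilde c_\psi u_\psi ,$$
and put $V_t=0$ at all remaining episodes. The values of $V_t$ lie in a sum of segments of total length
$$\frac2b\sum_\psi\lambda_\psi\|u_\psi\|\le\frac{2\Delta}{b\sigma}\Big\{\sqrt{2\Lambda}+\sum_{j\ge0}2^{-j/2}\sqrt{\Lambda+j}\Big\}\le\frac{C_3\Delta\sqrt\Lambda}{m\sigma},$$
where $C_3$ is absolute. They are therefore admissible for $\Delta=c\sigma m\varepsilon/\sqrt\Lambda$ with a small absolute $c$.

*Comparing the populations.* Apply Lemma 2, independently of $U$. Define a population with coefficients $\beta+d$ and baseline vector
$$X'=U\mathbf 1+\sigma\tilde X-\tfrac12\sum_sv_s .$$
For any assignment sequence with no truncation, it has exactly the observed-data law of the benchmark.

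By Hoeffding's inequality, $P(|c_\psi|>\lambda_\psi)\le2e^{-2\lambda_\psi^2}$. A given batch is thus truncated with probability at most $5e^{-2\Lambda}$. There are at most $8nT/m$ batches in the trial. The total variation distance between the two trials is therefore at most
$$40(nT/m)e^{-2\Lambda}<0.02 .$$
An honest interval contains both $\theta$ and $\theta+\Delta$ with probability at least $0.98-2\alpha>3/4$.

**b)** Define
$$H=\sum_{s=m+1}^{2m}(A_s-\tfrac12),\qquad D(\vartheta)=\sum_{t=m+1}^{3m}Y_t-2\sum_{t=1}^mY_t-\vartheta H .$$
The first sum of outcomes contains every lagged effect of $A_{m+1},\dots,A_{2m}$. Under Assumption 2, the complete-data value of $D(\theta)$ therefore depends only on $X$ and the other coins. In particular, it is independent of $H$.

Put $h=c_1\sqrt{m\min\{m,\log n\}}$. We use the standard binomial bound $P(H\ge h)\ge c_2e^{-C_4h^2/m}$, valid with absolute constants for $0\le h\le m/4$. For a small absolute $c_1$, it gives $P(H\ge h)\ge c_2n^{-1/2}$.

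Form the groups $\{H\ge h\}$ and $\{H\le-h\}$, of sizes $n_+$ and $n_-$. In each group, let $\hat p_\pm(\vartheta)$ be the fraction with $T_i\ge3m$ and $D(\vartheta)>0$. Let $\hat q_\pm$ be the fraction with $T_i<3m$. Retain $\vartheta$ if
$$|\hat p_+(\vartheta)-\hat p_-(\vartheta)|\le\hat q_++\hat q_-+\sqrt{\frac{2\log(4/\alpha)}{\min(n_+,n_-)}}, \tag{6}$$
and retain every value if a group is empty. Hoeffding's inequality, applied conditionally on the values of $H$, shows that the convex hull of the retained values is honest.

Now take a benchmark population with $\beta=0$. With probability as close to one as desired, both group sizes are at least $c_2\sqrt n/2$ and the right side of (6) is $O(m\varepsilon+n^{-1/4})=O(m\varepsilon)$. The implied constants depend only on $\alpha$ and that probability.

Given $H$, the complete-data variable $D(\vartheta)$ has law $N(-\vartheta H,\,6m\sigma^2)$. For $\vartheta>0$, the conditional mean of $\hat p_--\hat p_+$ is therefore at least
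$$r^{3m}\Big[2\Phi\Big\{\frac{\vartheta h}{\sigma\sqrt{6m}}\Big\}-1\Big],$$
and its sampling error is $O(n^{-1/4})$. Hence (6) fails at $\vartheta=C_5\sigma m^{3/2}\varepsilon/h$, for a large $C_5=C_5(\alpha)$, with probability at least $0.95$.

The difference $\hat p_--\hat p_+$ is nondecreasing in $\vartheta$, so all larger values are excluded on the same event. The same argument applies to negative values. Substituting the value of $h$ gives the stated length. ∎
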